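# Independence Is Least Favourable for Sequential Multiple Testing of Three or More Gaussian Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether correlation between Gaussian data streams can increase the number of observations needed to classify all of them as signal or noise. The criterion is the minimax average sample number (ASN) among sequential tests whose probability of any wrong decision is at most $\alpha$. For three or more streams of equal signal strength and every sufficiently small $\alpha$, independence is exactly least favourable: every other correlation matrix has a strictly smaller optimal ASN. For two streams this fails, and a small positive correlation costs at least $1/(4\pi\mu^2)$ observations asymptotically, where $\mu$ is the signal strength. We also show that dependence never costs more than $1+110/\mu_{\min}^2$ observations, whatever the number of streams, the level, the signal strengths and the correlation matrix.

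**Keywords.** *Sequential multiple testing, Multiple testing under dependence, Least favourable correlation, Average sample number, Decision feedback.*

## 1 Introduction

Work on testing many hypotheses from streaming data has produced two kinds of guarantees:

1. *Validity.* The procedures of De and Baron (2012) and Bartroff and Song (2014) control familywise error rates (FWER) under any dependence between the streams.
2. *Asymptotic efficiency.* For independent streams, Song and Fellouris (2017) found the leading term of the optimal ASN as the level $\alpha$ tends to zero. Liu and Song (2026) found the next term, of order $|\log\alpha|^{1/2}$. Chaudhuri and Fellouris (2024) obtained the leading term for dependent streams.

Dey and Bhandari (2023) studied Gaussian streams with a common correlation $\rho\ge0$. When the number of signals is known, they found that correlation multiplies the leading term by $1-\rho$. They suggested that dependence can be a blessing or a curse according to its type, and asked about general dependence. Both effects occur in fixed-sample signal detection (Kotekal and Gao, 2021). Gains from covariance in sequential tests of a global null are studied by Arnold, Masini and Ziegel (2026).

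We take up the comparison behind this question. *With no prior information on the signals, can any correlation matrix make the best sequential test slower than it is under independence?* A negative answer would be an analogue, for sample sizes, of the inequality of Šidák (1967).

Existing expansions do not decide the matter. Heuristically, a small correlation $\rho$ lowers the leading term by an amount of order $\rho^2|\log\alpha|$. Under some signal configurations it raises the next term by an amount of order $|\rho||\log\alpha|^{1/2}$, which is larger when $\rho$ is small. The two optimal ASNs can also be arbitrarily close, and neither has a known closed form.

Let $\mathcal N_\alpha(\Sigma)$ be the minimax ASN for $K$ streams with correlation matrix $\Sigma$. The **main contributions** are the following.

1. For $K\ge3$, equal signal strengths $\mu$, and $\alpha\le\alpha_0(K,\mu)$, we prove that $\mathcal N_\alpha(\Sigma)<\mathcal N_\alpha(I_K)$ for every $\Sigma\ne I_K$ (Theorem 2). There is no remainder term, and $\alpha_0$ does not depend on $\Sigma$.
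2. For $K=2$ we prove that this fails at every small level (Theorem 3).
3. For all $K$, $\alpha$, $\Sigma$ and signal strengths $\mu_i$, we prove that $\mathcal N_\alpha(\Sigma)\le\mathcal N_\alpha(I_K)+1+110/\min_i\mu_i^2$ (Theorem 1).

| Setting | Comparison given by first-order theory | Comparison proved here |
|---|---|---|
| $K\ge3$, small $\alpha$ | ratio at most $1+o(1)$ | independence is the unique worst case |
| $K=2$, small $\alpha$ | ratio at most $1+o(1)$ | independence is not the worst case |
| every $K$ and $\alpha$ | none | excess bounded uniformly in $K$, $\alpha$, $\Sigma$ |

*Table 1. The optimal ASN under correlation compared with that under independence.*

Section 2 sets up the problem. Section 3 studies the Bayes test for independent streams. Section 4 constructs two procedures and derives Theorems 1 and 2. Section 5 treats two streams, and Section 6 concludes.

We write $M_K(\rho)$ for the equicorrelation matrix, $\mathbf 1$ for the vector of ones, and $\mathbf e_i$ for the $i$th unit vector. All covariance matrices are positive definite.

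## 2 Preliminaries

### 2.1 The Testing Framework

We observe i.i.d. Gaussian vectors $X_n=(X_{1n},\dots,X_{Kn})$, $K\ge2$, with known covariance matrix $\Sigma$. Stream $i$ has mean $0$ under its null hypothesis and known mean $\mu_i>0$ under its alternative. Any subset of the streams may carry signals.

We subtract $\mu_i/2$ from stream $i$. Its mean becomes $\theta_i\mu_i/2$, where $\theta\in\Theta=\{-1,1\}^K$ is the unknown configuration. Let $\theta^i$ be $\theta$ with its $i$th sign reversed.

A test $(T,d)$ consists of a stopping time $T\ge1$, common to all streams, and a decision $d\in\Theta$. Randomization is allowed. We control the familywise probability of an error of either type, and put
$$\mathcal N_\alpha(\Sigma)=\inf\Big\{\max_\theta \mathbb E_\theta T:\ \max_\theta\mathbb P_\theta(d\ne\theta)\le\alpha\Big\}.$$
For fixed $K$ and $\mu_i\equiv\mu$, the results of Song and Fellouris (2017) give
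$$\mathcal N_\alpha(I_K)\sim 2|\log\alpha|/\mu^2\qquad(\alpha\to0).\tag{1}$$

### 2.2 A Penalized Form of the Problem

For $\lambda\ge0$ let
$$\mathcal R_\lambda(\Sigma)=\inf_{(T,d)}\Big\{\max_\theta\mathbb E_\theta T+\lambda\max_\theta\mathbb P_\theta(d\neq\theta)\Big\}.$$

**Lemma 1.** *For $\alpha\in(0,1)$ and $\lambda\ge0$ we have $\mathcal R_\lambda(\Sigma)\le\mathcal N_\alpha(\Sigma)+\lambda\alpha$. Equality holds for some $\lambda=\lambda(\alpha,\Sigma)\geq0$.*

*Proof.* The inequality is immediate. Randomizing between tests shows that the finite, nonincreasing function $\alpha\mapsto\mathcal N_\alpha(\Sigma)$ is convex on $(0,1]$. Take $-\lambda$ to be a subgradient at $\alpha$. ∎

We use one standard fact from optimal stopping (Chow, Robbins and Siegmund, 1971). In a Markov problem with unit cost per step and nonnegative terminal cost, it is optimal to stop when the terminal cost first equals the value function.

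## 3 Asymptotic Behaviour of the Bayes Test under Independence

In this section $\Sigma=I_K$ and $\mu_i\equiv\mu$. Put
$$a=\mu/2,\qquad J=\mu^2/2,\qquad N=(\log\lambda)/J.$$
Limits are taken as $\lambda\to\infty$. Constants $C$ may depend on $K$ and $\mu$.

Give $\theta$ the uniform prior, and let $x(n)=\mu(X_1+\dots+X_n)$. At state $x$, the decision $\operatorname{sign}x$ has posterior error probability $1-\prod_i(1+e^{-|x_i|})^{-1}$. This lies between $\frac12\max_ie^{-|x_i|}$ and $\sum_ie^{-|x_i|}$.

Let $\delta_\lambda=(T,d)$ be the earliest Bayes test for the cost $T+\lambda1\{d\neq\theta\}$. It is equivariant under sign changes and permutations of the streams. Its ASN and error probability are therefore constant in $\theta$, and it attains $\mathcal R_\lambda(I_K)$.

Unless indicated otherwise we work under $\theta=\mathbf 1$. Write $x(n)=Jn\mathbf 1+\mu W(n)$, with $W$ a standard Brownian motion in $\mathbb R^K$. Set
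$$Z=-W(N)/\sqrt N,\qquad \varphi_i=\lambda e^{-x_i(T)}1\{d=\mathbf 1\}.$$
Part (a) below is a case of a result of Lorden (1967). We include its short proof.

**Lemma 2.** *For large $\lambda$ the following hold.*

*(a) The test stops at the latest when $\min_i|x_i|\ge\log(K\lambda)$. Moreover $\lambda e^{-|x_i(T)|}\le C$ for all $i$.*

*(b) The variable $(T-N)/\sqrt N$ is bounded in every $L^p$. Let $\Xi=T/N+|W(T)|/\sqrt N$. For each $c>0$, $\mathbb Ee^{c\Xi}=O(1)$ and $\mathbb Ee^{cT/\sqrt N}=e^{O(\sqrt N)}$. In probability,*
$$\frac{W(T)}{\sqrt N}+Z\to0,\qquad \frac{T-N}{\sqrt N}-\frac{\max_jZ_j}{a}\to0.$$

*(c) If $\mathbb E|\psi(Z)|<\infty$, then $\mathbb E[\varphi_i\psi(Z)]\to J^{-1}\,\mathbb E[\psi(Z);\,Z_i=\max_jZ_j]$.*

*Proof.* (a) Let $b=\log(K\lambda)$. If $\min_i|x_i|\ge b$, stopping costs at most $1$, so the test stops.

Now let $x$ be a stopping state and $h=\lambda\max_ie^{-|x_i|}$. Continuing until $\min_i|x_i|\geq b$ has posterior expected cost at most $C\sum_i\{1+\mathbb E[(b-\theta_ix_i)^+\mid x]\}$. Also
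$$\mathbb E[(b-\theta_ix_i)^+\mid x]\le(b-|x_i|)^++e^{-|x_i|}(b+|x_i|).$$
Hence $h/2\le C(1+\log^+h+hb/\lambda)$. Since $b/\lambda\to0$, this bounds $h$.

(b) By (a), $\mathbb P(T>n)\le K\exp\{-(Jn-b)^2/(4Jn)\}$ when $Jn>b$. Also, $T\le n\le N$ forces $\mu\max_{t\le N}|W_1(t)|\ge J(N-n)-C$. These two estimates give the moment bounds for $T$. The exponential martingale and the Cauchy–Schwarz inequality give
$$\mathbb Ee^{\pm cW_i(T)/\sqrt N}\le(\mathbb Ee^{2c^2T/N})^{1/2}.$$
Since $T-N=O_P(\sqrt N)$, both $W(T)$ and $W(T-1)$ equal $W(N)+o_P(\sqrt N)$. By (a), $\min_ix_i(T)=JN+o_P(\sqrt N)$. This gives the last limit.

(c) Since $\varphi_i\le C$ and $Z$ is standard normal, we may assume that $\psi$ is bounded and Lipschitz. Fix $\varepsilon\in(0,1)$, and put
$$n_1=\lfloor(1-\varepsilon)N\rfloor,\qquad Z'=\frac{Jn_1\mathbf 1-x(n_1)}{\mu\sqrt N},\qquad \chi=\psi(Z')\,1\{\min_jx_j(n_1)>0\}.$$
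Add $s\chi\mathbf e_i/N$ to each observation after time $n_1$, and apply $\delta_\lambda$ to the altered data. The Bayes risk of this test is smallest at $s=0$. We may differentiate its likelihood ratio under the expectation, because $T$ has exponential tails. This gives
$$\sum_\theta\mathbb E_\theta\big[(T-N+\lambda1\{d\ne\theta\})\,\chi U_\theta\big]=0,\qquad U_\theta=\frac1N\sum_{n_1<n\le T}(X_{in}-a\theta_i).\tag{2}$$
Subtracting $N$ is allowed since $\mathbb E_\theta[\chi U_\theta]=0$.

Consider the terms containing $T-N$. For $\theta\neq\mathbf 1$ they tend to zero, since $\chi\to0$ in probability and $(T-N)U_\theta$ is bounded in $L^2$. For $\theta=\mathbf 1$, part (b) and Gaussian integration by parts in $Z_i-Z_i'$ give
$$-a^{-1}\mathbb E[\psi(Z')(Z_i-Z_i')\max_jZ_j]+o(1)=-\frac\varepsilon a\,\mathbb E[\psi(Z');Z_i=\max_jZ_j]+o(1).$$

For the error terms, change measure on $\{d=\eta\}$ from $\mathbb P_\theta$ to $\mathbb P_\eta$. On that event, at time $T$,
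$$\lambda\,\frac{d\mathbb P_\theta}{d\mathbb P_\eta}=\lambda\exp\Big(-\sum_{j:\theta_j\ne\eta_j}|x_j(T)|\Big).\tag{3}$$
By (a), this is $O(1)$ if $\theta$ and $\eta$ differ in one coordinate, and $O(1/\lambda)$ if they differ in more. Under $\mathbb P_\eta$ we have $U_\theta\to\varepsilon a(\eta_i-\theta_i)$ in $L^2$, and $\chi\to0$ in probability unless $\eta=\mathbf 1$. So only the pair $\eta=\mathbf 1$, $\theta=\mathbf 1^i$ survives. It contributes $\varepsilon\mu\,\mathbb E[\varphi_i\psi(Z')]+o(1)$.

As $a\mu=J$, equation (2) proves the claim with $\psi(Z')$ in place of $\psi(Z)$. Now let $\varepsilon\to0$. ∎

## 4 Main Results for FWER Controlling Tests

### 4.1 A representation through independent residuals

In Sections 4.1 and 4.2, the number of streams, the $\mu_i$ and the correlation matrix $\Sigma$ are arbitrary.

Regress the noise in stream $i$ on the noise in streams $1,\dots,i-1$. Let $c_{ij}$ be the coefficients and $\sigma_i^2\le1$ the residual variance. Put
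$$D=\operatorname{diag}(\sigma_i^2),\qquad J_i=\mu_i^2/(2\sigma_i^2),\qquad J=\min_iJ_i.$$
For equal signal strengths this $J$ is again $\mu^2/2$, since $\sigma_1=1$. For $\eta\in\Theta$ define
$$S_i(n;\eta)=\frac{\mu_i}{\sigma_i^2}\sum_{l\le n}\Big[X_{il}-\sum_{j<i}c_{ij}(X_{jl}-\eta_j\mu_j/2)\Big].$$
This depends on $\eta$ only through $\eta_1,\dots,\eta_{i-1}$.

Under $\mathbb P_\theta$, the processes $\ell_i(n)=\theta_iS_i(n;\theta)$ are independent Gaussian random walks with drift $J_i$ and variance $2J_i$ per step. We embed them in Brownian motions $\ell_i(t)$. In the model with covariance $D$, the log-likelihood ratios of $\theta$ against $\theta^i$ have the same joint law.

Fix $L>0$ and put $t_0=e^L/J$, so that $t_0\ge2L/J$. Define
$$k(t)=\sum_i\mathbb P(\ell_i(t)<L),\qquad F(t)=\mathbb P\big(\min_i\ell_i(t)\ge L\big),\qquad \Psi_L(D)=\int_0^\infty(1-F)\,dt.$$
Then $1-k\le F\le e^{-k}$. Comparing distribution functions shows that, for independent standard normal $Z_i$,
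$$\Psi_L(D)=\mathbb E\max_i\sigma_i^2\tau_i,\qquad \tau_i=\Big(Z_i+\sqrt{Z_i^2+2L}\Big)^2\big/\mu_i^2.\tag{4}$$

Let $f_{it}$ be the density of $\ell_i(t)$. We need three elementary facts.

**(F1)** Started at $x$, the process $\ell_i$ spends expected time $e^{c-x}/J_i$ below a level $c\le x$. It spends expected time $(1+c-x)/J_i$ below a level $c>x$. Both are at most $e^{c-x}/J_i$.

**(F2)** We have $f_{it}(-x)=e^{-x}f_{it}(x)$, and $f_{it}(x)\le f_{it}(L)e^{(x-L)/2}$ for $x\ge L$. Also
$$-k'(t)=\sum_if_{it}(L)\frac{L+J_it}{2t}\ge\frac12\sum_iJ_if_{it}(L).$$

**(F3)** For $t\ge t_0$, $-k'\ge Jk/6$. To see this, write $\mathbb P(\ell_i(t)<L)=\Phi(-z)$ with $z=(J_it-L)/\sqrt{2J_it}$. By Mills' inequality its logarithmic rate of decrease is at least $zz'=(J_i^2t^2-L^2)/(4J_it^2)\ge3J_i/16$.

### 4.2 Proposed procedure for an arbitrary correlation matrix

At time $n$, compute $\hat\eta_i=\operatorname{sign}S_i(n;\hat\eta)$ successively for $i=1,\dots,K$. Stop and decide $\hat\eta$ as soon as
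$$\min_i|S_i(n;\hat\eta)|\ge b(n),\qquad b(t)=L+k(t).\tag{5}$$

The successive sign rule is the nearest-plane method of Babai (1986). At a fixed sample size its success probability is known to factor over the residual variances (Chang, Wen and Xie, 2013; Wen and Chang, 2021). We show that the decreasing boundary $b$ makes it competitive with every sequential test for independent streams.

**Error probability.** If $i$ is the first wrong coordinate, then $\ell_i(T)\le-b(T)$. Since $-b$ is increasing, (F1) shows that after reaching $-b$ the process spends expected time at least $1/J_i$ below it. With (F2) this gives
$$\begin{aligned}
\mathbb P_\theta(d\ne\theta)&\le\sum_iJ_i\int_0^\infty\mathbb P(\ell_i(t)\le-b(t))\,dt\\
&\le\sum_iJ_i\int_0^\infty2f_{it}(L)e^{-L-k/2}\,dt
\le4e^{-L}\int_0^\infty|k'|e^{-k/2}\,dt\le8e^{-L}.
\end{aligned}\tag{6}$$

**Sample size.** If $\min_i\ell_i(n)\ge b(n)$, then $\hat\eta=\theta$ at time $n$, and $T\le n$. The probability of this event increases with time. Hence
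$$\mathbb E_\theta T\le1+\Psi_L(D)+\int_0^\infty\mathbb P\big(L\le\min_i\ell_i(t)<b(t)\big)\,dt.$$
By independence and (F2), the integrand is at most
$$\sum_i2f_{it}(L)(e^{k/2}-1)e^{1-k}\le\frac{4e}J|k'|(e^{-k/2}-e^{-k}).$$
Therefore
$$\mathbb E_\theta T\le1+\Psi_L(D)+4e/J.\tag{7}$$

Let $\lambda=4t_0$. Using either rule (5) or a test that stops at time $1$, we get
$$\mathcal R_\lambda(\Sigma)\le1+\min\{\lambda,\Psi_L(D)\}+43/J.\tag{8}$$
The next lemma gives the matching bound for independent streams.

**Lemma 3.** *With $\lambda=4t_0$, we have $\mathcal R_\lambda(D)\ge\min\{\lambda,\Psi_L(D)\}-12/J$.*

*Proof.* Take any test with finite ASN in the model with covariance $D$. Average over uniform $\theta$, and put $\bar\alpha=\mathbb P(d\ne\theta)$. It suffices to bound $\mathbb ET+\lambda\bar\alpha$ from below.

For $t_*\ge0$ let $B=\{d=\theta,\ T\ge t_*\}$. Let $O$ be the total time during which $\min_i\ell_i(t)<L$. By the strong Markov property and (F1),
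$$\mathbb E[O;B]\le\mathbb E[T;B]+t_0\sum_i\mathbb E[e^{-\ell_i(T)};B].$$
Now $\mathbb E_\theta[e^{-\ell_i(T)};B]=\mathbb P_{\theta^i}(d=\theta,\,T\ge t_*)$. Sum over $i$ and average over $\theta$ to obtain
$$\int_0^\infty\big(1-F-\mathbb P(B^c)\big)^+dt\le\mathbb E[O;B]\le\mathbb E[T;B]+t_0\,\mathbb P(d\ne\theta,\,T\ge t_*).\tag{9}$$

*Case 1: $k(3t_0)\le1$.* By (F3), $\int_0^\infty\min(\bar\alpha,k)\,dt\le3t_0\bar\alpha+6/J$. Taking $t_*=0$ in (9) gives $\mathbb ET+4t_0\bar\alpha\ge\Psi_L(D)-6/J$.

*Case 2: $k(t_1)=1$ for some $t_1>3t_0$.* Take $t_*=t_0$. The right side of (9) is then at most $\mathbb ET$. Also $\mathbb P(B^c)=\bar\alpha+\epsilon$, where $\epsilon=\mathbb P(d=\theta,\,T<t_0)$. Restricting the integral to $[0,\lambda]$ gives
$$\mathbb ET+\lambda\bar\alpha\ge\min(\lambda,t_1)-\int_0^{t_1}F\,dt-\lambda\epsilon.$$

By (F3), $\Psi_L(D)\le t_1+6/J$, and $k(t)\ge e^{J(t_1-t)/6}$ on $[t_0,t_1]$. Since $F$ is increasing and $F\le e^{-k}\le1/(ek)$,
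$$\int_0^{t_1}F\,dt\le t_0e^{-1-Jt_0/3}+\frac6{eJ}\le\frac{3/e^2+6/e}J.$$

The probability $\epsilon$ is at most the Bayes probability of a correct decision at the fixed time $t_0$, which is $\prod_i\mathbb P(\ell_i(t_0)>0)$. Since $L\le J_it_0/2$, we have $\mathbb P(\ell_i(t_0)<0)\ge\mathbb P(\ell_i(2t_0)<L)$. Thus
$$\lambda\epsilon\le4t_0e^{-k(2t_0)}\le4t_0e^{-1-Jt_0/6}\le24/(e^2J).$$
Finally, $6+6/e+27/e^2<12$. ∎

For $\lambda>4/J$, inequality (8) and Lemma 3 give $\mathcal R_\lambda(\Sigma)\le\mathcal R_\lambda(D)+1+55/J$. For $\lambda\le4/J$ the same bound follows by stopping at time $1$. Apply it with $\lambda=\lambda(\alpha,\Sigma)$ from Lemma 1. Adding independent noise shows that $\mathcal N_\alpha(D)\le\mathcal N_\alpha(I_K)$. We have proved the following.

**Theorem 1.** *For every $K\geq2$, every $\alpha\in(0,1)$, all $\mu_i>0$ and every correlation matrix $\Sigma$,*
$$\mathcal N_\alpha(\Sigma)\le\mathcal N_\alpha(D)+1+110\max_i\frac{\sigma_i^2}{\mu_i^2}\le\mathcal N_\alpha(I_K)+1+\frac{110}{\min_i\mu_i^2}.$$

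**Remark 1.** Suppose instead that the type I and type II FWER are each constrained by $\alpha<1/2$. Any such test has total error probability at most $2\alpha$. Use (6), (7) and (9) with $L=\log(8/\alpha)$ and $t_*=0$, together with the Chernoff bound $k(t)\le Ke^{L/2-Jt/4}$. They show that dependence costs at most $1+C(1+\alpha\log K)/\min_i\mu_i^2$ in this class, with $C$ an absolute constant.

### 4.3 Proposed procedure for weak correlations

For the rest of Section 4 we fix $K$ and $\mu_i\equiv\mu$, and use the notation of Section 3. Near $I_K$ we cannot afford to lose even a constant. We therefore perturb the exactly optimal test $\delta_\lambda$.

Write
$$\Sigma=\Sigma_r=I_K+\frac r{\mu\sqrt N},\qquad |r|^2=\sum_{i<j}r_{ij}^2,$$
where $r$ is symmetric with zero diagonal. Let $y=(y_i(\eta))_{i\le K,\,\eta\in\Theta}$ be real tuning constants. Roughly, $y_i(\eta)$ is the extra evidence required from stream $i$ before deciding $\eta$.

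Choose $\eta^{(1)}$ uniformly from $\Theta$, and define recursively
$$Y_n=a\eta^{(n)}+\Sigma_r^{-1/2}(X_n-a\eta^{(n)})-\frac{\eta^{(n)}\circ y(\eta^{(n)})}{\mu N},\qquad \eta^{(n+1)}=\operatorname{sign}(Y_1+\dots+Y_n).$$
Here $\circ$ is the coordinatewise product. The proposed test $(\tilde T,\tilde d)$ applies $\delta_\lambda$ to $Y_1,Y_2,\dots$.

Under $\theta$, given the past, $Y_n$ is $N(a\theta+v_n,I_K)$ with
$$v_n=a(\Sigma_r^{-1/2}-I_K)(\theta-\eta^{(n)})-\frac{\eta^{(n)}\circ y(\eta^{(n)})}{\mu N}.\tag{10}$$

We compare this test under $\Sigma_r$ with $\delta_\lambda=(T,d)$ under $I_K$ through
$$H_\theta(r,y)=KJ\big(\mathbb E_\theta\tilde T-\mathbb E_\theta T\big),\qquad G_\theta(r,y)=KJ\lambda\big(\mathbb P_\theta(\tilde d\ne\theta)-\mathbb P_\theta(d\ne\theta)\big).$$
Both vanish at $(0,0)$, and
$$KJ\big(\mathcal R_\lambda(\Sigma_r)-\mathcal R_\lambda(I_K)\big)\le\max_\theta H_\theta(r,y)+\max_\theta G_\theta(r,y).\tag{11}$$

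Put $g_i=\frac38\sum_jr_{ij}^2$ and
$$p_i(\eta)=\mathbb P\big(Z_j-Z_i\le\tfrac12\eta_i\eta_jr_{ij}\text{ for all }j\ne i\big).$$

**Lemma 4.** *As $\lambda\to\infty$, the functions $H_\theta$ and $G_\theta$ converge to*
$$H_\theta^\infty=\sum_iy_i(\theta),\qquad G_\theta^\infty=K\sum_ie^{-y_i(\theta^i)-g_i}p_i(\theta^i)-K.$$
*The convergence is uniform on compact sets of $(r,y)$, together with derivatives up to order two.*

*Proof.* By the Arzelà–Ascoli theorem, it suffices to prove pointwise convergence and to bound the derivatives up to order three on compact sets.

Since $|v_n|=O(N^{-1/2})$, Lemma 2(a) shows that $\tilde T$ is finite almost surely. The stopped law of $Y$ has density
$$\Lambda_\theta=\exp\sum_{n\le T}\big(\langle v_n,Y_n-a\theta\rangle-|v_n|^2/2\big)$$
with respect to the independent model under $\theta$. All expectations in the rest of this proof refer to the independent model for $Y$. Since $\mathbb E_\theta\Lambda_\theta=1$,
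$$H_\theta=KJ\,\mathbb E_\theta[(T-N)(\Lambda_\theta-1)],\qquad G_\theta=KJ\sum_{\eta\ne\theta}\mathbb E_\eta\Big[\lambda\frac{d\mathbb P_\theta}{d\mathbb P_\eta}(\Lambda_\theta-1);\,d=\eta\Big].\tag{12}$$

*Derivative bounds.* We have
$$\Sigma_r^{-1/2}-I_K=-\frac r{2\mu\sqrt N}+\frac{3r^2}{8\mu^2N}+O(N^{-3/2}),\tag{13}$$
and this expansion may be differentiated in $r$. In particular, the diagonal entries and their derivatives are $O(1/N)$.

Under $\mathbb P_\eta$, let $\xi_n=Y_n-a\eta$, with partial sums $W(n)$. Let $\nu$ be the last $n$ with $\eta^{(n)}\ne\eta$, or $0$ if there is none. It has a geometric tail. So $\Gamma=\sum_{n\le\nu}(1+|\xi_n|)$ has an exponential moment, and its law does not depend on $N$.

For $n>\nu$, the vector $v_n$ equals a constant $\bar v$. Replacing every $v_n$ by $\bar v$ turns $\log\Lambda_\theta$ into
$$\langle\bar v,W(T)\rangle+T\big(a\langle\bar v,\eta-\theta\rangle-|\bar v|^2/2\big).\tag{14}$$
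This replacement changes $\log\Lambda_\theta$ and its derivatives by at most $C\Gamma/\sqrt N$.

If $\eta=\theta$, then $\bar v=O(1/N)$. If $\eta=\theta^i$, then $\bar v_i=O(1/N)$. Consequently $\log\Lambda_\theta$ and its derivatives up to order three are bounded in absolute value by

- $C(\Gamma+\Xi)/\sqrt N$ if $\eta=\theta$;
- $C(\Gamma/\sqrt N+\Xi)$ if $\eta=\theta^i$ for some $i$;
- $C(\Gamma/\sqrt N+\Xi+T/\sqrt N)$ otherwise.

Lemma 2(b), (3) and Hölder's inequality now justify differentiating (12) and bound its derivatives. They also give the uniform integrability used below. Terms of the third kind are at most $\lambda^{-1}e^{O(\sqrt N)}$, which tends to zero.

*Limit of $H_\theta$.* By a sign change, take $\theta=\mathbf 1$. Then
$$\sqrt N(\Lambda_\theta-1)=\mu^{-1}\sum_iy_i(\mathbf 1)Z_i+\zeta+o_P(1),\qquad \zeta=-\tfrac14\sum_{n\ge1}\langle r(\mathbf 1-\eta^{(n)}),\xi_n\rangle.$$
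The variable $\zeta$ is the limit of a centred, $L^2$-bounded martingale that does not depend on $N$. It is therefore asymptotically independent of $Z$ and contributes nothing in the limit. Integration by parts gives $\mathbb E[Z_i\max_jZ_j]=1/K$. By Lemma 2(b) and $a\mu=J$, we get $H_\theta\to\sum_iy_i(\theta)$.

*Limit of $G_\theta$.* By a sign change, take $\eta=\mathbf 1$ and $\theta=\mathbf 1^i$. Put $z_j=r_{ij}/2$, so that $z_i=0$. By (10) and (13),
$$\bar v_j=\frac{z_j}{\sqrt N}+O(1/N),\qquad \bar v_i=-\frac{g_i+y_i(\eta)}{\mu N}+O(N^{-3/2}).$$
Hence (14) gives
$$\log\Lambda_\theta=-\langle z,Z\rangle-|z|^2/2-g_i-y_i(\eta)+o_P(1).$$
The first two terms shift the mean of $Z$ to $-z$. Lemma 2(c) therefore yields
$$J\,\mathbb E_\eta[\varphi_i\Lambda_\theta]\to e^{-g_i-y_i(\eta)}p_i(\eta),\qquad J\,\mathbb E_\eta\varphi_i\to1/K.$$
Substitution in (12) completes the proof. ∎

### 4.4 Choice of the tuning constants

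To first order, a weak correlation makes some configurations harder and others easier. We cancel this effect by redistributing each configuration's error probability among its $K$ neighbours. This is where $K\ge3$ is needed.

Define
$$u_i(\theta)=\theta_i\sum_jr_{ij}\theta_j,\qquad Q(\theta)=\sum_{i<j}r_{ij}\theta_i\theta_j,\qquad w_i(\theta)=\frac2KQ(\theta)-u_i(\theta).$$
Direct computation gives
$$\sum_iu_i(\theta)=2Q(\theta),\qquad u_i(\theta^i)=-u_i(\theta),\qquad \sum_iQ(\theta^i)=(K-4)Q(\theta).\tag{15}$$
It follows that $\sum_iw_i(\theta)=0$ and $\sum_iw_i(\theta^i)=4(K-2)Q(\theta)/K$. Put
$$\gamma_K=\mathbb E\max_jZ_j,\qquad \kappa=\frac{\gamma_K}{K-1},\qquad \omega=\frac{\kappa K}{4(K-2)},\qquad A(\theta)=\log\Big(\frac1K\sum_je^{\omega w_j(\theta)}\Big).$$
Define $y^*=y^*(r)$ by
$$y_i^*(\eta)=-g_i+\frac\kappa2u_i(\eta)-\omega w_i(\eta^i)+A(\eta^i).$$
This is a smooth function of $r$, and $y^*(0)=0$.

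**Lemma 5.** *For $K\ge3$ and all $r$ and $\theta$,*
$$G_\theta^\infty(r,y^*)\le0,\qquad H_\theta^\infty(r,y^*)\le-\tfrac3{40}|r|^2.$$

*Proof.* The Gaussian distribution function $z\mapsto\mathbb P(Z_j-Z_i\le z_j\text{ for all }j\ne i)$ is log-concave (Prékopa, 1973). It equals $1/K$ at zero. Its $K-1$ partial derivatives there are equal. Shifting the mean of $Z_i$ shows that they sum to $\mathbb E[Z_i;Z_i=\max_jZ_j]=\gamma_K/K$.

The tangent plane to its logarithm therefore gives $Kp_i(\eta)\le e^{\kappa u_i(\eta)/2}$. Hence
$$G_\theta^\infty(r,y^*)\le\sum_ie^{\omega w_i(\theta)-A(\theta)}-K=0.$$

By (15) and the choice of $\omega$, the terms in $u$ and $w$ cancel in $H^\infty_\theta$. Thus
$$H_\theta^\infty(r,y^*)=-\tfrac34|r|^2+\sum_iA(\theta^i).$$
It remains to prove that $KA\le\frac{27}{40}|r|^2$. Let $c_K=K^3/\{(K-1)(K-2)^2\}$. We use $\gamma_K^2\le2\log K$ and $u_i^2\le(K-1)\sum_jr_{ij}^2$.

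For $K\le5$, Hoeffding's lemma gives $A\le\omega^2\max_iu_i^2/2$, so that
$$KA\le\gamma_K^2c_K|r|^2/32.$$
The coefficient of $|r|^2$ is below $0.31$ for $K=3$, where $\gamma_3^2=9/(4\pi)$. It is below $0.47$ for $K=4$ and below $0.35$ for $K=5$.

For $K\ge6$ we use the inequality
$$\log\Big(\frac1K\sum_je^{x_j}\Big)\le\frac{|x|^2}{\log K}\qquad\text{when }\sum_jx_j=0.$$
If $|x|\ge\log K$, it holds because the left side is at most $|x|$. Otherwise $e^{x_j}\le1+x_j+Kx_j^2/\log^2K$ for each $j$, and it holds again.

Since $|w|^2\le|u|^2\le2(K-1)|r|^2$, and $c_K$ decreases with $c_6=2.7$,
$$KA\le\frac{\gamma_K^2c_K}{8\log K}|r|^2\le\frac{c_K}4|r|^2\le\frac{27}{40}|r|^2.\qquad∎$$

### 4.5 The exact comparison

Let $K\ge3$. We show that for all large $\lambda$,
$$\mathcal R_\lambda(\Sigma)<\mathcal R_\lambda(I_K)\quad\text{for every correlation matrix }\Sigma\ne I_K.\tag{16}$$
Write $\Sigma=\Sigma_r$, and let $R$ be a constant chosen below.

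**The range $|r|>R$.** Some $i<j$ has $r_{ij}^2\ge2R^2/K^2$. Hence $\sigma_j^2\le1-\Sigma_{ij}^2\le1-c/N$, where $c=2R^2/(K\mu)^2$. Take $L=\log(\lambda J/4)$. By (4),
$$\Psi_L(I_K)-\Psi_L(D)\ge\mathbb E\min\Big\{\frac{c\tau_j}N,\ \big(\tau_j-\max_{l\ne j}\tau_l\big)^+\Big\}.$$
The right side does not depend on $\Sigma$. As $\lambda\to\infty$, $\tau_j/N\to1$, and $\tau_j-\tau_l\to\infty$ on $\{Z_j>Z_l\}$. By Fatou's lemma, its lower limit is at least $c/K$.

Choose $R$ so that $c/K>2+55/J$. Since $\Psi_L(I_K)<\lambda$ for large $\lambda$, inequality (8) and Lemma 3 applied to $I_K$ give (16) in this range.

**The range $0<|r|\le R$.** For finite $\lambda$, the choice $y^*$ may leave small terms linear in $r$. These would dominate near $r=0$, so we remove them exactly. For $s\in\mathbb R^2$ let
$$y_i^s(\eta)=y_i^*(\eta)+s_1u_i(\eta)+s_2Q(\eta).$$

The functions $H_\theta(r,y^s(r))$ and $G_\theta(r,y^s(r))$ are unchanged when the same sign change or permutation of the streams is applied to $r$ and $\theta$. A function linear in $r$ with this invariance is a multiple of $Q(\theta)$. So their differentials at $r=0$ are $h_\lambda(s)Q(\theta)$ and $\tilde h_\lambda(s)Q(\theta)$, where $h_\lambda$ and $\tilde h_\lambda$ are affine in $s$.

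By Lemma 5, for $s=0$ both limit functions are maximal at $r=0$, so their differentials vanish there. Lemma 4 and (15) then give
$$h_\lambda(s)\to2s_1+Ks_2,\qquad \tilde h_\lambda(s)\to2s_1-(K-4)s_2.$$
The limiting linear map has determinant $-4(K-2)\ne0$. For large $\lambda$ there is therefore $s_\lambda\to0$ with $h_\lambda(s_\lambda)=\tilde h_\lambda(s_\lambda)=0$.

Now consider $H_\theta(r,y^{s_\lambda}(r))-H_\theta^\infty(r,y^*(r))$. Its value and gradient vanish at $r=0$. By Lemma 4, its Hessian tends to zero uniformly on $|r|\le R$. The same holds for $G_\theta$. Taylor's theorem, Lemma 5 and (11) yield
$$KJ\big(\mathcal R_\lambda(\Sigma_r)-\mathcal R_\lambda(I_K)\big)\le-\big(\tfrac3{40}-o(1)\big)|r|^2,$$
uniformly on $|r|\le R$. This proves (16) for all $\lambda\ge\lambda_0(K,\mu)$.

**Return to the constrained problem.** By (1), choose $\alpha_0$ with $\mathcal N_{\alpha_0}(I_K)>\mathcal R_{\lambda_0}(I_K)$. Let $\alpha\le\alpha_0$ and $\Sigma\ne I_K$, and take $\lambda=\lambda(\alpha,\Sigma)$ from Lemma 1. If $\lambda\ge\lambda_0$, then
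$$\mathcal N_\alpha(\Sigma)=\mathcal R_\lambda(\Sigma)-\lambda\alpha<\mathcal R_\lambda(I_K)-\lambda\alpha\le\mathcal N_\alpha(I_K).$$
If $\lambda<\lambda_0$, then
$$\mathcal N_\alpha(\Sigma)\le\mathcal R_{\lambda_0}(\Sigma)<\mathcal R_{\lambda_0}(I_K)<\mathcal N_\alpha(I_K).$$
This establishes our main result.

**Theorem 2.** *Let $K\ge3$ and $\mu_1=\dots=\mu_K=\mu>0$. There is $\alpha_0=\alpha_0(K,\mu)>0$ such that*
$$\mathcal N_\alpha(\Sigma)<\mathcal N_\alpha(I_K)$$
*for every $\alpha\in(0,\alpha_0]$ and every correlation matrix $\Sigma\ne I_K$.*

## 5 The Case with Two Streams

When $K=2$, positive correlation makes the configurations $(1,1)$ and $(-1,-1)$ harder. They have the same two neighbours, so error probability cannot be redistributed in their favour. The next theorem shows that no other procedure avoids the loss.

**Theorem 3.** *Let $K=2$, $\mu_1=\mu_2=\mu$ and $\rho_\alpha=(8\pi|\log\alpha|)^{-1/2}$. Then*
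$$\liminf_{\alpha\to0}\big[\mathcal N_\alpha(M_2(\rho_\alpha))-\mathcal N_\alpha(I_2)\big]\ge\frac1{4\pi\mu^2}.$$

*Proof.* Let $\lambda=\lambda(\alpha,I_2)$, $N=(\log\lambda)/J$ and $\rho=\rho_\alpha$. The subgradient inequality reads $\mathcal N_{\alpha'}(I_2)\ge\mathcal N_\alpha(I_2)-\lambda(\alpha'-\alpha)$. Apply it with $\alpha'=\alpha/2$ and with $\alpha'=\alpha^{1-\varepsilon}$, and use (1). This gives $\log\lambda\sim|\log\alpha|$. Hence
$$\mu\sqrt N\rho\to r_0=1/(2\sqrt\pi).$$

Under $\eta=\pm(1,1)$, the log-likelihood ratios against the two neighbours of $\eta$ form a Gaussian random walk $\ell^\rho$. Each coordinate has drift $J_\rho=J/(1-\rho^2)$ and variance $2J_\rho$ per step. Their correlation is $-\rho$. Define
$$h(x)=\lambda(e^{-x_1}+e^{-x_2}),\qquad q(x)=(JN-\min_ix_i)^+,\qquad V_\rho(x)=\inf_{\tau\ge0}\mathbb E\big[\tau+h(x+\ell^\rho(\tau))\big].$$
Define $\ell^0$ and $V_0$ in the same way with zero correlation.

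Stopping when both coordinates exceed $JN$ bounds $V_\rho$ and $V_0$ by $q/J+C(1+\sqrt q)$. Wald's identity and $h(x)\ge(JN-x_i)/J-C$ give $V_0\ge q/J-C$. Hence
$$|V_0-q/J|\le C(1+\sqrt q).\tag{17}$$
In either problem the optimal rule stops at the latest when $h\le1$. At a stopping state, $h\le C(1+q)\le C(1+\log^+h)$, so $h\le C$ there.

*Step 1: $\mathcal N_\alpha(M_2(\rho))+\lambda\alpha\ge V_\rho(0)-o(1)$.*

Take a test of level $\alpha$ with finite ASN. The configurations $\pm(1,1)$ have the same neighbours. So one of them, say $\eta$, satisfies $\mathbb P_{\eta^1}(d=\eta)+\mathbb P_{\eta^2}(d=\eta)\le\alpha$. Equivalently,
$$\mathbb E_\eta[h(\ell^\rho(T));\,d=\eta]\le\lambda\alpha.$$
On $\{d\ne\eta\}$, continue sampling until $h\le1$. The last time at which $h(\ell^\rho(n))>1$ has second moment $O(N^2)$. By the Cauchy–Schwarz inequality, the added cost is $O(N\sqrt\alpha)=o(1)$.

*Step 2: $\mathcal N_\alpha(I_2)+\lambda\alpha=\mathcal R_\lambda(I_2)\le V_0(0)+o(1)$.*

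Let $\tau$ be optimal for $V_0(0)$. For each $\eta$, apply this rule to the walk $\eta\circ x(n)$, obtaining a time $\tau_\eta$. Stop at the first of these four times and decide the corresponding $\eta$.

The ASN is at most $\mathbb E\tau$ under every $\theta$. By change of measure,
$$\lambda\sum_{\eta\ne\theta}\mathbb P_\theta(\tau_\eta<\infty)=\mathbb E\big[h(\ell^0(\tau))+\lambda e^{-\ell_1^0(\tau)-\ell_2^0(\tau)}\big]\le\mathbb Eh(\ell^0(\tau))+C/\lambda.$$

*Step 3: comparison of $V_\rho(0)$ and $V_0(0)$.*

Let $n_1=\lfloor N-N^{2/3}\rfloor$. Stopping requires $h\le C$, so either optimal rule stops before $n_1$ with probability $O(e^{-cN^{1/3}})$. Therefore
$$V_\rho(0)=n_1+\mathbb EV_\rho(\ell^\rho(n_1))+o(1),$$
and likewise for $V_0$.

Construct both walks from one standard Gaussian walk $W$, so that
$$|\ell^\rho(n)-\ell^0(n)|\le C(\rho|W(n)|+\rho^2n).$$
Suppose $q(x)\le N^{3/4}$, and let $\tau$ be optimal for $V_\rho(x)$. Then $\mathbb P(\tau>n)\le Ce^{-cn}$ for $n\ge CN^{3/4}$. Using this $\tau$ in the uncorrelated problem gives
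$$V_0(x)-V_\rho(x)\le C\,\mathbb E\big[e^{C(\rho|W(\tau)|+\rho^2\tau)}-1\big]=o(1),$$
uniformly in such $x$. The last step uses the martingale bound from Lemma 2(b) and $\rho^2=O(1/N)$. Gaussian tail bounds make the event $q(\ell^\rho(n_1))>N^{3/4}$ negligible. Thus
$$V_\rho(0)-V_0(0)\ge\mathbb EV_0(\ell^\rho(n_1))-\mathbb EV_0(\ell^0(n_1))-o(1).$$

After standardization, the means and covariances of $\ell^\rho(n_1)$ and $\ell^0(n_1)$ differ by $O(N^{-1/2})$. Their $\chi^2$-divergence is therefore $O(1/N)$. Also $\mathbb Eq(\ell^0(n_1))=O(N^{2/3})$. By (17) and the Cauchy–Schwarz inequality, replacing $V_0$ by $q/J$ in the last difference changes it by $O(N^{-1/2}N^{1/3})=o(1)$.

The positive part in $q$ can be dropped at a further cost $o(1)$. Finally,
$$\mathbb E\min_i\ell_i^\rho(n_1)=\frac{Jn_1}{1-\rho^2}-\mu\sqrt{\frac{n_1}{\pi(1-\rho)}}.$$
It follows that
$$\liminf\big[V_\rho(0)-V_0(0)\big]\ge\frac1J\Big(\frac{r_0}{2\sqrt\pi}-\frac{r_0^2}2\Big)=\frac1{4\pi\mu^2}.$$
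Together with Steps 1 and 2, this proves the theorem. ∎

## 6 Concluding Remarks

For three or more streams of equal strength and small $\alpha$, every Gaussian dependence structure is a blessing. A budget for the minimax ASN computed under independence then suffices for any known correlation matrix. A curse does occur with two streams, and Theorem 1 limits it to a bounded number of observations in all cases.

The absence of prior information matters. With two streams and exactly one signal, the difference of the streams is sufficient and has variance $2(1-\rho)$. Negative correlation then increases even the leading term of the ASN.

Theorem 2 has limits. Its threshold $\alpha_0$ is not explicit, and we do not know whether it can be chosen independently of $K$. It also assumes equal signal strengths and a single constraint on errors of either type. Separate type I and type II constraints are covered only at equal levels, by the additive bound of Remark 1. All our procedures use the correlation matrix, and the exact comparison when it must be learned remains open.
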